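# When Can Clamping Be Undone? Identifiability of Exponential Families from Privatized Summaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Indirect inference removes clamping bias from a differentially private summary by inverting the map from the parameter to the mean of the summary. Existing theory assumes that this map is injective. We ask when it is. Injectivity fails for the standard clamped statistics of simple linear regression, where even the sign of the slope can be unrecoverable. More generally, every clamp of a sufficient statistic of dimension $q\ge2$ confounds two members of a nearly Gaussian exponential family, while altering an arbitrarily small fraction of their records. On $\mathbb R^q$, we prove that a bounded summary needs exactly $q+1$ coordinates to identify all exponential families. A stereographic clamp attains this number with the same sensitivity as norm clipping, and has an efficiency bound that does not involve the condition number. Finally, every continuous summary that identifies all families with at most $2q-2$ coordinates contains a weighted sufficient statistic together with its weight.

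## 1 Introduction

A common way to achieve differential privacy (DP; Dwork et al., 2006) is to clamp the sufficient statistic of each record, average the results, and add noise. Clamping biases the release. Wang, Chang, and Awan (2025), henceforth WCA, correct the bias by indirect inference (Gouriéroux et al., 1993): they search for the parameter whose simulated releases match the observed one. They prove that their adaptive indirect estimator has the least asymptotic variance among smooth consistent functions of the release, and that it supports a consistent parametric bootstrap.

These guarantees rest on their assumption (A2), which requires the limit of the release to be an injective function of the parameter with a full-rank Jacobian. Without clamping, this is automatic in an exponential family. With clamping, it asserts that the distortion can be undone. The analyst has no way to enforce it, because the release is fixed in advance by a curator who may not know the analyst's model.

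We ask what a curator must release so that clamping can be undone in every exponential family with the given sufficient statistic.

### 1.1 Our contributions

- We show that (A2) fails on the full parameter space of the regression model studied by WCA, at every clamping level. No post-processing repairs the failure (Proposition 1 and Theorem 2).
- We prove that every clamp in dimension $q\ge2$ fails in the same way on some nearly Gaussian family, however rarely it is active (Theorem 7). We also find, for every open convex sample space, the least number of coordinates that identifies all families (Theorem 8).
- We give a clamp with one additional coordinate and no additional sensitivity that can always be undone, by concave maximization (Theorem 10).
- We prove that, among continuous summaries with at most $2q-2$ coordinates, reweighting is the only repair (Theorem 11).

### 1.2 Related work

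Clamped sufficient statistics are used for inference by Alabi and Vadhan (2022), Awan and Wang (2025), and Asiaee and Pal (2026). The theory in the last of these assumes that the statistic is already bounded. Avella-Medina et al. (2023) and Kamath et al. (2023) study the bias caused by clipping and privacy. Our concern is whether the release determines the parameter at all.

The idea behind our construction, that a known reweighting of a model can be fitted and then reversed, is familiar from robust statistics (Windham, 1995). Bernstein and Sheldon (2018) and Zampetakis and Zhou (2025) use zero–one weights under DP, and theirs are the closest positive results. The latter give a multi-round algorithm under log-concavity and a bound on the condition number. Using slack in the sensitivity to release another coordinate also has precedent (Fitzsimons et al., 2024). To our knowledge, the impossibility, minimality and uniqueness results below are new.

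On a finite sample space, our criterion in Proposition 5 is a form of the sign-vector condition of Müller and Regensburger (2012); see also Müller et al. (2019). That literature tests a given pair of point configurations, whereas we determine which maps on a continuum pass the test. Theorem 11 is related to local forms of the fundamental theorem of projective geometry (Shiffman, 1995) and to planarizations (Petrushchenko and Timorin, 2014). Its dimension count follows the spirit of linearity theorems for holomorphic maps (Faran, 1986; Gao and Ng, 2021), but assumes only continuity.

## 2 Background and motivation

In this section, we show that injectivity is necessary for any consistent procedure, and then that it fails in a standard example. Proofs of numbered results are in Appendix A.

### 2.1 Privatized summaries and the binding function

Let $U\subseteq\mathbb R^q$ be nonempty, open and convex. We identify a record with its sufficient statistic $T\in U$. An *exponential family* on $U$ is
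$$P_\theta(dt)\propto e^{\theta\cdot t}\nu(dt),\qquad\theta\in\Theta .$$
Here $\nu$ is a measure on $U$ not carried by a hyperplane, and $\Theta\ne\emptyset$ is the interior of the natural parameter space.

A *summary* is a bounded Borel map $\psi:U\to\mathbb R^p$. From independent $T_1,\dots,T_n\sim P_\theta$, the curator releases
$$s=\frac1n\Big(\sum_{i=1}^n\psi(T_i)+\tau_nZ\Big),\qquad Z\sim N(0,I_p).\tag{1}$$
This satisfies $\mu$-Gaussian DP when $\tau_n\ge\operatorname{diam}\psi(U)/\mu$ (Dong et al., 2022). The *binding function* is $b(\theta)=E_\theta\psi(T)$, and its Jacobian is $\operatorname{Cov}_\theta(\psi(T),T)$. We say that $\psi$ *identifies* the family if $b$ is injective.

Two parameters with the same value of $b$ can still give different laws of $s$. That difference is never enough to separate them.

**Proposition 1 (Necessity of injectivity).** Suppose that $b(\theta_1)=b(\theta_2)$ and $\inf_n\tau_n>0$. Then the total variation distance between the laws of $s$ under $\theta_1$ and $\theta_2$ has limit superior less than one. If $\tau_n/\sqrt n\to\infty$, it tends to zero.

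Thus, when $\theta_1\ne\theta_2$, no estimator based on $s$ is consistent at both, and no test between them has both error probabilities tending to zero.

### 2.2 Clamped regression statistics do not determine the slope

Write $[x]_a^c=\max\{a,\min\{x,c\}\}$. Following Alabi and Vadhan (2022), WCA test the regression slope of a bivariate normal pair $(X,Y)$ from noisy averages of
$$[X]_{-\Delta}^{\Delta},\quad[Y]_{-\Delta}^{\Delta},\quad[X^2]_0^{\Delta^2},\quad[Y^2]_0^{\Delta^2},\quad[XY]_{-\Delta^2}^{\Delta^2}.\tag{2}$$
After each coordinate is rescaled to $[-1,1]$, their release has the form (1).

**Theorem 2 (Non-identification of the slope).** Let $\Delta>0$, $\delta\in(0,1)$ and $-1<\rho_1<\rho_2<1$. There are two bivariate normal laws, with slopes $\rho_1$ and $\rho_2$, under which the five statistics (2) have the same means. Under each law, the probability that any clamp is active is less than $\delta$. Moreover, the set of parameters that share their value of $b$ with another parameter has nonempty interior.

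**Remark 3.** Raising the correlation can raise the variance of $XY$ as well as its mean. More mass then crosses the upper clamp, and the two effects can cancel. The theorems of WCA are conditional on (A2), so they are not contradicted. Applying them to (2), however, requires a restriction on the parameter space, and rare clamping is not a sufficient one.

## 3 Identification from bounded summaries

We first characterize the summaries that identify every family. We then show that no clamp is among them, construct a replacement, and prove that its form is forced.

### 3.1 Universal summaries

**Definition 4.** A summary is *universal* if it identifies every exponential family on $U$.

Such a summary serves all analysts who share the sufficient statistic, including those who use submodels or allow for known truncation or selection.

Let $\mathcal A$ be the space of affine functions on $\mathbb R^q$. Let $V=\operatorname{span}\{1,\psi_1,\dots,\psi_p\}$, viewed as a space of functions on $U$.

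**Proposition 5 (Separation criterion).** A summary $\psi$ is universal if and only if, for every $\ell\in\mathcal A$, the convex hulls of $\psi(U\cap\{\ell>0\})$ and $\psi(U\cap\{\ell<0\})$ are disjoint. In that case the Jacobian of $b$ has rank $q$ at every parameter of every family. The criterion holds if $w\mathcal A\subseteq V$ for some $w\ge0$ with at most one zero.

### 3.2 No clamp can always be undone

**Definition 6.** A *clamp* is a summary $\psi:U\to\mathbb R^q$ that equals the identity on an open ball $O\subset U$, but not almost everywhere on $U$.

For $\delta\in(0,1)$, a measure, and the family it generates, is *$\delta$-Gaussian* if it has the form $1_Ue^{-\phi(t)}dt$, where $\phi$ is smooth on $\mathbb R^q$ and
$$(1-\delta)M\preceq\nabla^2\phi\preceq(1+\delta)M$$
for a constant positive definite matrix $M$.

Clamps include coordinatewise clamping, clipping in any norm, and replacing outliers by a default value.

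**Theorem 7 (Failure of every clamp).** Let $q\ge2$, let $\psi$ be a clamp, and let $\delta\in(0,1)$. Some $\delta$-Gaussian family has distinct members $P^+$ and $P^-$ with
$$E_{P^+}\psi=E_{P^-}\psi,\qquad P^\pm(O)>1-\delta .$$

One might hope that a smooth squashing map, or some more elaborate transformation, avoids this problem. The next theorem covers all bounded measurable maps.

**Theorem 8 (Minimal dimension).** The least $p$ for which a universal summary $U\to\mathbb R^p$ exists is
$$p^*(U)=\begin{cases}q,&\text{if }q=1\text{ or }U\text{ contains no line},\\ q+1,&\text{otherwise}.\end{cases}$$
For any fixed $\delta\in(0,1)$, the answer is the same if only the $\delta$-Gaussian families must be identified.

When $U$ contains no line, the minimum is attained by a projective map, such as $t/(1+\sum_it_i)$ on the positive orthant. By Theorem 7, such a map cannot be a clamp when $q\ge2$.

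### 3.3 The stereographic clamp

**Definition 9.** For $C>0$, the *stereographic clamp* is the map into $\mathbb R^{q+1}$ given by
$$\psi_C(t)=\big(w(t)\,t,\ C(1-w(t))\big),\qquad w(t)=\min\Big\{1,\frac{2C^2}{C^2+|t|^2}\Big\}.$$

Norm clipping slides an outlier toward the origin until it reaches the sphere of radius $C$. The map $\psi_C$ slides $(t,0)$ toward the pole $(0,C)$ instead, so that the last coordinate records the shrinkage factor.

Write the release as $s=(s',s'')\in\mathbb R^q\times\mathbb R$, and put $A_w(\theta)=\log\int w(t)e^{\theta\cdot t}\nu(dt)$. Define
$$\hat\theta=\arg\max_{\theta\in\Theta}\Big\{\frac{\theta\cdot s'}{1-s''/C}-A_w(\theta)\Big\},$$
with an arbitrary fixed value in $\Theta$ if $s''\ge C$ or no maximizer exists.

**Theorem 10 (Stereographic clamp).** For every exponential family on $U$, we have the following.

1. We have $|\psi_C|\le C$, and $\psi_C(t)=(t,0)$ for $|t|\le C$. Hence $\tau_n=2C/\mu$ gives $\mu$-Gaussian DP, as it does for norm clipping.
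2. The binding function has a smooth left inverse on a neighborhood of $b(\Theta)$. In particular, $\psi_C$ is universal.
3. Suppose that $\tau_n^2/n\to\tau^2<\infty$ and $\theta_n\to\theta\in\Theta$. Under $\theta_n$, we have $\sqrt n(\hat\theta-\theta_n)\Rightarrow N(0,\Gamma)$, where
$$\Gamma=H^{-1}\Big\{E_\theta\big[w^2(T-m)(T-m)^\top\big]+\tau^2\big(I_q+mm^\top/C^2\big)\Big\}H^{-1},$$
with $m=E_\theta[wT]/E_\theta w$ and $H=E_\theta[w(T-m)(T-m)^\top]$.
4. Let $\pi=P_\theta(|T|>C)<1$, and let $\kappa$ be the largest kurtosis of $v\cdot T$ over $v\ne0$. Suppose that $c=1-\sqrt{\kappa\pi}/(1-\pi)$ is positive. If $\tau=0$, as for a fixed privacy budget, then $\Gamma\preceq c^{-1}\operatorname{Cov}_\theta(T)^{-1}$.

Part 3 is the asymptotic equivariance that WCA require for consistency of the parametric bootstrap. Part 4 says that the efficiency of $\hat\theta$, relative to the non-private maximum likelihood estimator, is at least $c$.

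Log-concave laws have kurtosis bounded by an absolute constant. Consider, then, the laws that Theorem 7 provides for norm clipping at radius $C$. Clipping admits no estimator consistent at both, while the stereographic clamp at the same noise level has efficiency $1-O(\sqrt\delta)$.

### 3.4 Uniqueness of the repair

Proposition 5 allows a different separating function for each $\ell$, with no apparent relation among them. Unless $p$ is large, they can all be tied to a single weight.

**Theorem 11 (Rigidity).** Let $q\ge2$, and let $\psi:U\to\mathbb R^p$ be continuous and universal, with $p\le2q-2$. Then there is a continuous $w\ge0$, not identically zero, such that $w(t)$ and $w(t)t$ are affine functions of $\psi(t)$.

**Corollary 12.** Let $q\ge3$ and suppose that $U$ contains a line. A continuous summary $\psi:U\to\mathbb R^{q+1}$ is universal if and only if it is an invertible affine image of $(w(t),w(t)t)$, where $w\ge0$ has at most one zero.

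## 4 Examples

### 4.1 Location-scale normal

A particular family can be identified by $q$ clamped coordinates. The first example of WCA releases the mean and variance of $[X]_a^c$ for normal $X$, and its binding function is injective by the classical sign-change argument.

Indeed, the difference of two distinct normal densities has the sign of $\pm\prod_i(x-r_i)$, with one or two roots $r_i$. The function $\pm\prod_i([x]_a^c-[r_i]_a^c)$ weakly shares this sign, and is nonzero almost everywhere on $(a,c)$. Its two expectations therefore differ, and it is a polynomial of degree at most two in $[x]_a^c$.

### 4.2 Simple linear regression

Rescale the five unclamped statistics so that (2) becomes projection onto $[-1,1]^5$. The mechanism in WCA then has $\tau_n=2\sqrt5/\mu$. The stereographic clamp with $C=\sqrt5$ has the same noise level and the same privacy guarantee. It leaves unchanged every record that (2) leaves unchanged, and its six coordinates identify the entire model.

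### 4.3 A universal summary without a weight

Theorem 11 needs an upper bound on $p$ that is linear in $q$. On $\mathbb R^q$ with $q\ge2$, put $u_0=e^{-|t|^2}$, $u_1=u_0^3$ and $u_2=u_0^2$. Let the $3q+1$ coordinates of $\psi$ be a basis of
$$\{u_0A_0+u_1A_1+u_2A_2:\ A_i\in\mathcal A,\ \partial_2A_0=\partial_1A_1,\ \partial_2A_1=\partial_1A_2\}.$$
Given $\ell\in\mathcal A$, choose a unit vector $(\alpha,\beta)$ with $\alpha\,\partial_2\ell=\beta\,\partial_1\ell$. Then $(\alpha^2u_0+\alpha\beta u_1+\beta^2u_2)\ell$ lies in $V$. It has the sign of $\ell$ because $u_1^2<4u_0u_2$, so $\psi$ is universal.

Suppose that $w,wt_1,wt_2\in V$. Since $1,u_0,u_1,u_2$ are linearly independent over the polynomials, $w=\sum_i\alpha_iu_i$ with constant $\alpha_i$. The constraints on $wt_1$ give $\alpha_1=\alpha_2=0$, and those on $wt_2$ give $\alpha_0=0$. Hence $w=0$.

## 5 Discussion

Whether clamping bias can be removed is decided when the summary is chosen. A curator who releases only the clamped sufficient statistic cannot guarantee it, while one who also releases the mean weight can.

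The families in Theorems 7 and 8 depend on the summary and may be strongly anisotropic. A curator who knows the model, or who first spends privacy budget on whitening the data, may avoid them. We also make no claim that the stereographic weight is the most efficient one when clamping is frequent.

We have not determined whether Theorem 11 holds for $2q-1\le p\le3q$, a range that includes $q=2$, $p=3$. We also do not know whether the first two moments of a norm-clipped multivariate normal vector determine its mean and covariance.

## Appendix A. Proofs and technical details

### A.1 Proofs for Section 2

**Proof of Proposition 1.** Let $S_1,S_2$ be independent, with $S_j$ a sum of $n$ independent copies of $\psi(T)-b(\theta_j)$ under $\theta_j$. The total variation distance is at most $E|S_1-S_2|/\tau_n=O(\sqrt n/\tau_n)$, which proves the second claim.

For the first claim, adding noise cannot increase the distance, so we may take $\tau_n$ constant. The laws $P_{\theta_j}$ are equivalent, so the two kinds of summand span the same subspace. Noise orthogonal to it is independent of everything else and may be discarded. We therefore assume that both covariances are nonsingular on $\mathbb R^d$, the case $d=0$ being trivial.

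Let $g$ be the noise density, and put $f_j(x)=Eg(x-S_j)$. Choose $r,c>0$ such that the characteristic functions of the summands satisfy $|\varphi_j(\xi)|\le e^{-c|\xi|^2}$ for $|\xi|\le r$. Take a nonnegative Schwartz function, positive at zero, with Fourier transform supported in that ball. Its convolution $h$ with $g*g$ has the same properties and dominates a positive multiple of $g$. Fourier inversion gives
$$\|f_j\|_\infty\le C_1\int_{|\xi|\le r}|\varphi_j|^n\,d\xi\le C_2n^{-d/2}.$$

Choose $R$ so large that $h_R(x)=(1-|x|^2/R^2)h(x)$ has positive integral. Its Fourier transform is supported in the same ball. Fourier inversion, the substitution $\xi\mapsto\xi/\sqrt n$ and dominated convergence show that $n^{d/2}Eh_R(S_1-S_2)$ has a positive limit. Since $h_R\le0$ outside a compact set, we have $h_R\le C_3\,g*g$. For large $n$, it follows that
$$\int f_1f_2=E(g*g)(S_1-S_2)\ge c'n^{-d/2}$$
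with $c'>0$. Hence $\int\min(f_1,f_2)\ge\int f_1f_2/\max_j\|f_j\|_\infty\ge c'/C_2$. ∎

**Proof of Theorem 2.** For independent standard normals $N_1,N_2$ and $a=\sqrt{(1+\rho)/2}$, let
$$X,Y=1+\sigma\big(aN_1\pm\sqrt{1-a^2}\,N_2\big).$$
Both marginals are $N(1,\sigma^2)$, and the slope is $\rho$. Only the last statistic in (2) has a mean that depends on $\rho$. Put $g_K(\rho)=E[XY]_{-K}^K$.

**(1) Two laws with equal means.** Choose $z>0$ with $2P(N_1>z/2)<\delta$, and let $K_0=1+z\sigma$. As $\sigma\to0$, we have $(XY-1)/\sigma\to2aN_1$ in $L^1$. Therefore
$$\frac{g_{K_0}(\rho)-1}{\sigma}\to E\min(2aN_1,z),\qquad P(|X|>\sqrt{K_0})\to P(N_1>z/2).$$
The first limit is strictly decreasing in $a>0$, since its derivative is $2E[N_1;\,2aN_1<z]<0$. Fix $\sigma$ so small that $g_{K_0}(\rho_2)<g_{K_0}(\rho_1)$ and $2P(|X|>\sqrt{K_0})<\delta$.

As $K\to\infty$, the difference $g_K(\rho_2)-g_K(\rho_1)$ tends to $\sigma^2(\rho_2-\rho_1)>0$. It therefore vanishes at some $K>K_0$. Multiplying $(X,Y)$ by $\Delta/\sqrt K$ gives the two laws.

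**(2) An open set.** Fix this $K$ and write $g=g_K$. We have
$$g(\rho)=1+\sigma^2(2a^2-1)-E(XY-K)_++E(-K-XY)_+ .$$
Because $K>1$, the first expectation is $o(a^2)$ as $a\to0$. By Jensen's inequality in $N_1$, the second is at least $E\big(\sigma^2N_2^2-K-1-\sigma^2a^2(1+N_2^2)\big)_+$. Thus
$$g(\rho)-g(-1)\ge\sigma^2a^2E\big[1+N_2^2;\ \sigma^2N_2^2\le K+1\big]-o(a^2),$$
so $g$ is not constant. It is continuous on $[-1,1]$ and analytic on $(-1,1)$, so $g(\rho_0)\ne g(\rho_1)$ for some $\rho_0\in(\rho_1,\rho_2)$.

Pick $\rho'\in(\rho_1,\rho_0)$ with $g(\rho')$ strictly between $g(\rho_0)$ and $g(\rho_2)$. These strict inequalities survive small changes of $\rho'$ and of the four marginal parameters. The intermediate value theorem then gives a second correlation in $(\rho_0,\rho_2)$ with the same five means. ∎

### A.2 Proofs for Sections 3.1 and 3.2

The first lemma converts a singular Jacobian into an exact failure of injectivity.

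**Lemma 13.** Let $P$ be a probability measure on $U$, not carried by a hyperplane, with all exponential moments finite. Suppose that $\operatorname{Cov}_P(\psi,v\cdot T)=0$ for some $v\ne0$. For $\eta>0$, put
$$\ell(t)=v\cdot(t-E_PT),\qquad\nu_\eta=\frac{\eta\ell}{\sinh(\eta\ell)}\,P,$$
where the ratio is one when $\ell=0$. In the family generated by $\nu_\eta$, the members $P^\pm$ with $\theta=\pm\eta v$ are distinct and give $\psi$ the same mean. They converge to $P$ in total variation as $\eta\to0$. If $P$ is $\delta/2$-Gaussian, then $\nu_\eta$ is $\delta$-Gaussian for small $\eta$.

**Proof.** We have $(e^{\eta\ell}-e^{-\eta\ell})\nu_\eta=2\eta\ell P$, which integrates both $1$ and $\psi$ to zero. So the measures $e^{\pm\eta\ell}\nu_\eta$ have equal masses and equal integrals of $\psi$. They are distinct because $\ell P\ne0$. Convergence follows by dominated convergence. Finally, $\log(\sinh x/x)$ is smooth with bounded second derivative, so the Hessian of the log density changes by $O(\eta^2)$, uniformly in $t$. ∎

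**Proof of Proposition 5.** Assume the criterion. Consider the signed measures $P_\theta-P_{\theta'}$ for $\theta\ne\theta'$, and $v\cdot(t-E_\theta T)\,P_\theta$ for $v\ne0$. Each is nonzero, has mass zero, and has a density with the sign of some $\ell\in\mathcal A$. Its normalized positive and negative parts are probability measures on $\{\ell>0\}$ and $\{\ell<0\}$. In finite dimensions a mean lies in the convex hull of the values, so these parts give $\psi$ different means. This proves injectivity and full rank.

If the criterion fails for $\ell$, there are finitely supported probability measures $Q_\pm$ on $U\cap\{\pm\ell>0\}$ that give $\psi$ the same mean. Let $Q_0$ be a measure whose support is a finite subset of $U$ that affinely spans $\{\ell=0\}$. Then $P\propto(Q_++Q_-)/|\ell|+Q_0$ satisfies $\int\ell\,dP=0$ and $\int\ell\psi\,dP=0$. By Lemma 13, $\psi$ is not universal.

Finally, if $w\mathcal A\subseteq V$ with $w\ge0$, such measures would satisfy $0\le\int w\ell\,dQ_+=\int w\ell\,dQ_-\le0$. Then $w$ would have a zero on each side of $\{\ell=0\}$. ∎

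For the next lemma, let $p=q\ge2$, and extend $\Psi=(1,\psi)$ by zero outside $U$. For a unit vector $u$ and $y\perp u$, call the line $\{y+xu:x\in\mathbb R\}$ *good* if it meets $U$ and
$$\Psi(y+\epsilon z'+xu)\to\Psi(y+xu)\quad\text{as }\epsilon\to0,$$
in $L^1_{\rm loc}$ as functions of $(x,z')\in\mathbb R\times u^\perp$. For each $u$, almost every line meeting $U$ is good. This is the Lebesgue differentiation theorem for the $L^1[-k,k]$-valued maps $y\mapsto\Psi(y+\cdot\,u)$, $k\in\mathbb N$.

On a good line, let $\gamma_{m,r}$ be the law of $x\sim N(m,r^2)$ conditioned on $y+xu\in U$. We also regard it as a measure on $U$.

**Lemma 14.** Suppose that, on the part of a good line inside $U$, a function $a\cdot\psi$ is not almost everywhere constant but is uncorrelated with $x$ under $\gamma=\gamma_{m,r}$. Let $O\subseteq U$ be open and $\delta\in(0,1)$. Then some $\delta$-Gaussian family has distinct members $P^\pm$ that give $\psi$ the same mean and satisfy $P^\pm(O)>\gamma(O)-\delta$.

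**Proof.** Let $z=(z_1,z')$ be standard normal on $\mathbb R\times u^\perp$. Put
$$t_\epsilon(z)=y+\epsilon z'+(m+rz_1)u,\qquad F_\epsilon(z)=1_U(t_\epsilon)\big(a\cdot\psi(t_\epsilon)-E_\gamma[a\cdot\psi]\big).$$
For bounded $h$, define $L_\epsilon h=E[F_\epsilon(z)h(z)(1,z)]\in\mathbb R^{q+1}$. The line is good and $\psi$ is bounded, so $L_\epsilon h\to L_0h$. Since $F_0$ depends only on $z_1$, the hypothesis gives $L_01=0$.

The map $L_0$ takes $C_c^\infty$ onto $\mathbb R^{q+1}$. Otherwise the product of $F_0$ with a nonzero affine function would vanish almost everywhere, forcing $F_0=0$ almost everywhere. Choose $h_0,\dots,h_q\in C_c^\infty$ whose images form a basis. For small $\epsilon$, we can then solve $L_\epsilon(1+h^\epsilon)=0$ with $h^\epsilon$ in their span, and $h^\epsilon\to0$ in $C^2$.

Let $P$ be the law of $t_\epsilon(z)$ after the law of $z$ is reweighted by $1_U(t_\epsilon)(1+h^\epsilon)$. For small $\epsilon>0$, it is $\delta/2$-Gaussian, with $M$ the precision matrix of $t_\epsilon(z)$ before reweighting. It also satisfies $P(O)>\gamma(O)-\delta/2$.

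The equation $L_\epsilon(1+h^\epsilon)=0$ gives $a^\top\operatorname{Cov}_P(\psi,T)=0$. This matrix is square and $a\ne0$, so it also has a nonzero right null vector. Apply Lemma 13. ∎

**Proof of Theorem 7.** Choose $t_1\in U$ such that every neighborhood of $t_1$ meets $\{t:\psi(t)\ne t\}$ in positive measure. Choose two non-parallel directions in which the lines through $t_1$ meet $O$. The same then holds for all points near $t_1$.

A nonzero vector $\psi(t)-t$ cannot be parallel to both directions. By Fubini's theorem, in one of them, say $u$, there is a good line that meets $O$ and has a subset of positive length that $\psi$ maps off the line.

Hence there is $a_0\perp u$ such that $a_0\cdot\psi$ is not almost everywhere constant on this line, although it is constant on the segment inside $O$. On that segment $u\cdot\psi=x$. So no nontrivial combination of $a_0\cdot\psi$ and $u\cdot\psi$ is almost everywhere constant on the line.

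Choose $m,r$ with $\gamma_{m,r}(O)>1-\delta/2$. Some nontrivial combination is uncorrelated with $x$ under $\gamma_{m,r}$. Apply Lemma 14 with $\delta/2$. ∎

**Proof of Theorem 8.**

**(1) Upper bounds.** By Proposition 5, $\psi_C$ is universal with $p=q+1$, and $\arctan$ is universal when $q=1$.

If $U$ contains no line, the recession cone of its closure is pointed. Choose $v$ with $v\cdot d\ge2$ for all unit vectors $d$ in that cone. Every limit of $t/|t|$ as $|t|\to\infty$ in $U$ is such a vector, so $v\cdot t-|t|$ is bounded below on $U$. Thus $\ell_0(t)=\alpha+v\cdot t\ge1+|t|$ on $U$ for some $\alpha>0$. The summary $\psi=t/\ell_0$ is bounded, and $1/\ell_0=(1-v\cdot\psi)/\alpha\in V$. Proposition 5 applies with $w=1/\ell_0$.

**(2) Reduction for the lower bounds.** Suppose that $\psi$ identifies all $\delta$-Gaussian families. Let $P_0$ be $N(0,I_q)$ conditioned on $U$. By Lemma 13, $B=\operatorname{Cov}_{P_0}(\psi,T)$ has rank $q$, so $p\ge q$. It remains to exclude $p=q\ge2$ when $U$ contains a line.

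**(3) Superlevel sets are half-spaces.** Let $f=a\cdot\psi$, and consider a good line on which $f$ is not almost everywhere constant. By Lemma 14, the continuous function
$$\partial_mE_{\gamma_{m,r}}f=r^{-2}\operatorname{Cov}_{\gamma_{m,r}}(f,x)$$
never vanishes, so it has one sign for all $(m,r)$. Letting $r\to0$ shows that $f$ agrees almost everywhere on the line with a monotone function. Thus, in every direction, $f$ is essentially monotone on almost every line.

Let $S$ be $\{f>c\}$ or its complement in $U$, and let $t_2$ lie between $t_1,t_3\in U$. By Fubini's theorem, for almost every $y\in\mathbb R^q$, the conditions $t_1+y\in S$ and $t_3+y\in S$ imply $t_2+y\in S$. So the density points of $S$ in $U$ form a convex set. The two convex sets obtained in this way are disjoint and cover almost all of $U$. Separating them shows that, up to a null set, $\{f>c\}$ is empty, is $U$, or is the intersection of $U$ with a half-space.

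**(4) Contradiction with boundedness.** Let $u$ be the direction of a line in $U$, so that $U+\mathbb Ru=U$. Call $f$ *crossing* if, for some level $c$, the boundary of the half-space is not parallel to $u$.

A crossing $f$ is monotone in a common direction along almost every line in $U$ parallel to $u$, and passes the level $c$ on it. Any other $f$ is essentially constant on almost every such line. Under $P_0$, the variable $u\cdot T$ is independent of the orthogonal component of $T$. Hence $a\cdot\psi$ is crossing if and only if $a^\top Bu\ne0$.

Since $B$ is invertible and $q\ge2$, we can choose a crossing $f$ and a non-crossing $g=a'\cdot\psi$ with $a'\ne0$. For every $K$, the function $f+Kg$ is crossing, at some level $c_K$. Since $g$ is constant along the lines, $|Kg-c_K|\le\sup|f|$ almost everywhere. Letting $K\to\infty$ shows that $g$ is almost everywhere constant. This contradicts $a'^\top B\ne0$. ∎

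### A.3 Proofs for Section 3.3

**Proof of Theorem 10.**

**(1)** For $|t|\le C$ we have $w=1$. Otherwise $|\psi_C(t)|^2=w^2(|t|^2+C^2)-2C^2w+C^2=C^2$.

**(2)** Since $0<w\le1$, the function $A_w$ is finite and smooth on $\Theta$, with gradient $m$ and Hessian $H/E_\theta w\succ0$. As $\Theta$ is convex, $\nabla A_w$ is a diffeomorphism onto an open set. The map
$$\chi(s)=(\nabla A_w)^{-1}\big(s'/(1-s''/C)\big)$$
is therefore smooth near $b(\Theta)$, equals $\hat\theta$ there, and satisfies $\chi(b(\theta))=\theta$.

**(3)** By the Lindeberg theorem for bounded summands, $\sqrt n(s-b(\theta_n))\Rightarrow N(0,\operatorname{Cov}_\theta\psi_C+\tau^2I_{q+1})$. The derivative of $\chi$ at $b(\theta)$ is $H^{-1}[\,I_q,\ m/C\,]$, and
$$[\,I_q,\ m/C\,]\,\psi_C(T)=m+w(T)(T-m),$$
which has mean $m$. The claim follows by the delta method, since $\chi$ is continuously differentiable.

**(4)** Let $Y=v\cdot(T-E_\theta T)$ have variance one. By Cauchy–Schwarz, $\epsilon:=E[Y^2;|T|>C]\le\sqrt{\kappa\pi}$. Since $EY=0$, also $E[Y;|T|\le C]^2\le\epsilon\pi$. Therefore
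$$v^\top Hv\ge\min_aE\big[(Y-a)^2;\,|T|\le C\big]\ge1-\epsilon-\frac{\epsilon\pi}{1-\pi}\ge c .$$
So $H\succeq c\operatorname{Cov}_\theta(T)$. When $\tau=0$, the bound $w^2\le w$ gives $\Gamma\preceq H^{-1}$. ∎

### A.4 Proofs for Section 3.4

**Proof of Theorem 11.** Two disjoint nonempty convex sets in $\mathbb R^p$ can be separated by a hyperplane that does not contain both (Rockafellar, 1970, Theorem 11.3). Proposition 5 therefore gives the following property.

> **(S)** If $\ell\in\mathcal A$ takes both signs on $S\subseteq U$, then some $f\in V$ satisfies $f\ell\ge0$ and $f\ell\not\equiv0$ on $S$.

A *flat* is an affine subspace that meets $U$. For a flat $F$, put
$$V_F=\{f\in V:f=0\text{ on }F\cap U\},\qquad e(F)=\dim V-\dim V_F-\dim F-1 .$$
The rank $\dim V-\dim V_F$ is witnessed by evaluations at finitely many points. By continuity, $e$ is thus lower semicontinuous on flats of a given dimension.

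If $F$ has codimension one in a flat $G$, then (S) on $G\cap U$ and continuity give an element of $V_F\setminus V_G$. Hence $e(F)\le e(G)$. Writing $e_j$ for the maximum of $e$ over $j$-dimensional flats, we obtain
$$0=e_0\le e_1\le\dots\le e_q\le p-q\le q-2.\tag{3}$$
Call a $j$-flat *generic* if it attains $e_j$. Generic $j$-flats form an open set.

**(1) If $e_{j+1}=e_j$ for some $j\le q-2$, then $e_q=e_j$.**

Under this hypothesis, if a $(j+1)$-flat $G$ contains a generic $j$-flat $F'$, then $e(G)=e(F')$. That is,
$$V_{F'}\text{ restricted to }G\cap U\text{ is one-dimensional}.\tag{4}$$
Fix a generic $j$-flat $F$, and let $\lambda_t\in V_F^*$ be evaluation at $t$. The $(j+1)$-flats $G\supset F$ form a projective space of dimension $q-j-1$. By (4), the functionals $\lambda_t$ with $t\in G\cap U$ span a one-dimensional space $\lambda(G)$, whose common kernel is $V_G$.

A line of this projective space is the pencil of all $G$ with $F\subset G\subset K$, for a $(j+2)$-flat $K$. We claim that the values of $\lambda$ on a pencil span at most two dimensions. Suppose not, and take any $G_0$ in the pencil. There are $G_1,G_2$ in the pencil with $\lambda(G_0),\lambda(G_1),\lambda(G_2)$ independent. Choose distinct $t_0,t_1\in G_0\cap U$ with $\lambda_{t_0},\lambda_{t_1}\ne0$.

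For $t\in K$ near $t_0$, there is a $(j+1)$-flat $G\subset K$ near $G_0$ that contains $t$ and $t_1$. It need not contain $F$. For $i=1,2$, the $j$-flat $G\cap G_i$ is near $F$, and hence generic. Since $V_{G_i}\subseteq V_{G\cap G_i}$, (4) shows that $\lambda_t$ and $\lambda_{t_1}$ are linearly dependent on $V_{G_i}$. The latter is nonzero there, so $\lambda_t\in\lambda(G_0)+\lambda(G_i)$.

Intersecting over $i=1,2$ gives $\lambda_t\in\lambda(G_0)$, and $\lambda_t\ne0$ by continuity. Every member of the pencil near $G_0$ contains such a point $t$. So $\lambda$ is locally constant on the connected pencil, and hence constant. This contradiction proves the claim.

It follows by induction that the values of $\lambda$ on a projective subspace of dimension $d$ span at most $d+1$ dimensions. Indeed, let $W$ be the span of its values on a hyperplane of that subspace. If some $\lambda(G)\not\subset W$, every point lies on a line joining $G$ to the hyperplane, so its value lies in $W+\lambda(G)$.

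The $\lambda_t$ span $V_F^*$. Hence $\dim V_F\le q-j$, which says that $e_q\le e_j$.

**(2) Separating functions.**

If $e_{q-2}<e_q$, step (1) gives $e_0<e_1<\dots<e_{q-1}$, contradicting (3). So $e_{q-2}=e_q$. Every generic flat $F$ of codimension two therefore has $\dim V_F=2$, and every hyperplane $H\supset F$ has $\dim V_H=1$.

Let $\mathcal G$ be the open set of nonconstant $\ell\in\mathcal A$ whose zero set is a flat $H$ with $\dim V_H=1$. Fix a norm on $V$. For $\ell\in\mathcal G$, any $f\in V$ with $f\ell\ge0$ on $U$ lies in $V_H$. By (S), there is exactly one such $f$ of norm one, which we call $f_\ell$. Uniqueness and compactness make $\ell\mapsto f_\ell$ continuous, and $f_{-\ell}=-f_\ell$.

We claim that
$$\ell,\ell'\text{ linearly independent and }\ell,\ell',\ell+\ell'\in\mathcal G\quad\Longrightarrow\quad f_\ell\ne f_{\ell'}.\tag{5}$$
Suppose that $f=f_\ell=f_{\ell'}$. Then $f$ vanishes on the open set $S=U\cap\{\ell\ell'<0\}$. On $H=\{\ell+\ell'=0\}$ we have $\ell\ell'=-\ell^2$, so $S\cap H$ is dense in $U\cap H$. Hence $f\in V_H$. Applying (S) to $\ell+\ell'$ on $S$ gives a function that is not identically zero on $S$ and vanishes on $S\cap H$. It lies in $V_H$ and is independent of $f$, contradicting $\dim V_H=1$.

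In particular, if $\{\ell=k=0\}$ is a generic flat of codimension two, then (5) applied to $\ell$ and $\pm k$ shows that $f_\ell,f_k$ form a basis of $V_{\{\ell=k=0\}}$.

**(3) Suitably scaled, the separating functions depend linearly on $\ell$.**

Fix a generic flat $F$ of codimension two, and a point $t_0\in U$ at which some element of $V_F$ is nonzero. Let $\mathcal A_i=\{\ell\in\mathcal A:\ell(t_0)=i\}$. Write $F=\{\ell_0=k_0=0\}$ with $\ell_0\in\mathcal A_1$ and $k_0\in\mathcal A_0$, and put $\ell_x=\ell_0+xk_0$.

The functions $f_{\ell_x},f_{k_0}$ span $V_F$, and $f_{k_0}(t_0)=0$. So $f_{\ell_x}(t_0)>0$ for every $x\in\mathbb R$. Thus
$$\Phi(\ell)=f_\ell/f_\ell(t_0)$$
is defined and continuous on a neighborhood in $\mathcal A_1$ of the line $\{\ell_x:x\in\mathbb R\}$.

Fix $x$. Take open balls $B\subset\mathcal A_1$ around $\ell_x$ and $D\subset\mathcal A_0$ around $k_0$, small enough that:

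- $\Phi$ is defined on $B$;
- $\{\ell=k=0\}$ is a generic flat of codimension two for all $(\ell,k)\in B\times D$;
- $\|f_k-f_{k_0}\|<1$ for all $k\in D$.

If $\ell,\ell+yk\in B$ and $k\in D$, then $\Phi(\ell+yk)-\Phi(\ell)$ lies in $\operatorname{span}\{f_\ell,f_k\}$ and vanishes at $t_0$. It is therefore a multiple of $f_k$.

For linearly independent $k,k'\in D$, we have $(k+k')/2\in D\subset\mathcal G$. So (5) gives $f_k\ne f_{k'}$, while the norm condition gives $f_k\ne-f_{k'}$. Hence, whenever the four arguments lie in $B$,
$$\Phi(\ell+yk+y'k')-\Phi(\ell+yk)-\Phi(\ell+y'k')+\Phi(\ell)\in\mathbb Rf_k\cap\mathbb Rf_{k'}=\{0\}.$$
Thus $\partial_k\partial_{k'}\Phi=0$ on $B$, in the sense of distributions, for a nonempty open set of pairs $(k,k')$. By bilinearity the whole Hessian vanishes, so $\Phi$ is affine on $B$.

These local affine maps agree as $x$ ranges over the connected set $\mathbb R$. They extend to a single linear map $L:\mathcal A\to V$.

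**(4) The weight.**

Put $w=L1\in V$. Let $t\in U$ satisfy $k_0(t)\ne0$, and choose $x$ with $\ell_x(t)=0$. If $\ell$ is near $\ell_x$ and $\ell(t)=0$, then $L\ell$ is a multiple of $f_\ell$, so $(L\ell)(t)=0$. By linearity, this holds for every $\ell$ that vanishes at $t$. Applying it to $\ell-\ell(t)$ gives
$$(L\ell)(t)=w(t)\ell(t)\qquad\text{for all }\ell\in\mathcal A .$$
By continuity, the identity holds on all of $U$, so $w\mathcal A\subseteq V$. Finally, $w\ell_0^2=\Phi(\ell_0)\ell_0\ge0$ shows that $w\ge0$, and $w(t_0)=1$. ∎

**Proof of Corollary 12.** Sufficiency is Proposition 5. For necessity, take $w$ from Theorem 11, which applies because $q+1\le2q-2$.

Suppose that $1=w\ell$ for some $\ell\in\mathcal A$. Then $\ell>0$ on $U$, so $\ell$ is constant along a line in $U$. This makes $w(t)t$ unbounded, which is impossible because its coordinates lie in $V$. Hence $V=\mathbb R\oplus w\mathcal A$ has dimension $q+2$, and both $(1,\psi)$ and $(1,w,wt)$ are bases of it. A universal summary is injective by Proposition 5, so $w$ has at most one zero. ∎

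## References

- Alabi, D. and Vadhan, S. (2022). Hypothesis testing for differentially private linear regression. *NeurIPS*.
- Asiaee, A. and Pal, S. (2026). Noise-calibrated inference from differentially private sufficient statistics in exponential families. arXiv:2603.02010.
- Avella-Medina, M., Bradshaw, C. and Loh, P.-L. (2023). Differentially private inference via noisy optimization. *Annals of Statistics* 51.
- Awan, J. and Wang, Z. (2025). Simulation-based, finite-sample inference for privatized data. *JASA* 120.
- Bernstein, G. and Sheldon, D. (2018). Differentially private Bayesian inference for exponential families. *NeurIPS*.
- Dong, J., Roth, A. and Su, W. (2022). Gaussian differential privacy. *JRSS B* 84.
- Dwork, C., McSherry, F., Nissim, K. and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.
- Faran, J. (1986). The linearity of proper holomorphic maps between balls in the low codimension case. *Journal of Differential Geometry* 24.
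- Fitzsimons, J., Honaker, J., Shoemate, M. and Singhal, V. (2024). Private means and the curious incident of the free lunch. Preprint.
- Gao, Y. and Ng, S.-C. (2021). A hyperplane restriction theorem for holomorphic mappings and its application for the gap conjecture. arXiv:2110.07673.
- Gouriéroux, C., Monfort, A. and Renault, E. (1993). Indirect inference. *Journal of Applied Econometrics* 8.
- Kamath, G., Mouzakis, A., Regehr, M., Singhal, V., Steinke, T. and Ullman, J. (2023). A bias-accuracy-privacy trilemma for statistical estimation. arXiv:2301.13334.
- Müller, S., Hofbauer, J. and Regensburger, G. (2019). On the bijectivity of families of exponential/generalized polynomial maps. arXiv:1804.01851.
- Müller, S. and Regensburger, G. (2012). Generalized mass action systems. *SIAM Journal on Applied Mathematics* 72.
- Petrushchenko, V. and Timorin, V. (2014). On maps taking lines to plane curves. arXiv:1409.3403.
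- Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.
- Shiffman, B. (1995). Synthetic projective geometry and Poincaré's theorem on automorphisms of the ball. *L'Enseignement Mathématique* 41.
- Wang, Z., Chang, A. and Awan, J. (2025). Optimal debiased inference on privatized data via indirect estimation and parametric bootstrap. arXiv:2507.10746.
- Windham, M. P. (1995). Robustifying model fitting. *JRSS B* 57.
- Zampetakis, M. and Zhou, F. (2025). Private statistical estimation via truncation. arXiv:2505.12541.
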